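# Tight Dynamic Regret of Online Frank-Wolfe over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Frank-Wolfe (OFW) with line search has dynamic regret $O(\sqrt{T(V_T+1)})$ for smooth convex losses, where $T$ is the horizon and $V_T$ is the function variation. Its known improvements need a strongly convex set or interior minimizers. This leaves out a standard use of the method, namely a polytope with minimizers on its faces. We determine how far the bound can be improved in that case. Fix any polytope of dimension at least two, and let the losses be smooth and strongly convex. First, line search suffers $\Omega(\sqrt{TV_T})$ regret, even with a constant number of updates per round. Second, every choice of step sizes and vertices suffers $\Omega(T^{1/3}V_T^{2/3})$ regret, even if the losses are known in advance. Third, a simple step-size rule attains this rate without knowing $V_T$, wherever the minimizers lie. The proof constructs a convex potential on which OFW steps have no discretization error. Finally, we show that the gain needs both strong convexity and a fixed polytope. In high dimension, line search is optimal for convex losses including its leading constant, which we compute.

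## 1 Introduction

In online convex optimization, a player picks $x_t$ from a compact convex set $\mathcal K\subset\mathbb R^d$ and then observes a convex loss $f_t$, for $t=1,\dots,T$. When the losses drift, the player's performance and the amount of drift are measured by the dynamic regret and the function variation,

$$R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad V_T=\sum_{t=2}^T\max_{x\in\mathcal K}|f_t(x)-f_{t-1}(x)|,$$

where $x_t^*$ minimizes $f_t$ over $\mathcal K$. Online Frank-Wolfe (Hazan and Kale, 2012; Kalhan et al., 2021) avoids projections through the update

$$v_t\in\arg\min_{x\in\mathcal K}\langle\nabla f_t(x_t),x\rangle,\qquad x_{t+1}=(1-\sigma_t)x_t+\sigma_tv_t. \tag{1}$$

For $\alpha$-smooth losses, Wan, Zhang and Song (2023) analyze the line search rule

$$\sigma_t=\min\left\{\frac{\langle\nabla f_t(x_t),x_t-v_t\rangle}{\alpha\|x_t-v_t\|^2},\,1\right\} \tag{2}$$

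and prove $R_T=O(\sqrt{T(V_T+1)})$. For strongly convex losses they obtain $O(T^{1/3}(V_T+1)^{2/3})$ if $\mathcal K$ is strongly convex, and $O(V_T+1)$ if all minimizers stay a fixed distance inside $\mathcal K$.

Neither improvement covers sparse solutions over a simplex or an $\ell_1$-ball. Does strong convexity of the losses help OFW over such polytopes, and what is the best that any step-size rule can do?

We answer both questions for every polytope of dimension at least two. With line search the worst-case regret stays at order $\sqrt{TV_T}$, whereas the best step-size rule has regret of order exactly $T^{1/3}V_T^{2/3}$. Both lower bounds alternate between two losses, which move the minimizer slightly off a facet and back. The matching upper bound requires a new analysis, because known fast rates for Frank-Wolfe (FW) steps over polytopes assume a well-separated optimal face. Table 1 also lists three settings in which line search cannot be improved substantially.

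**Table 1.** Dynamic regret for smooth losses with $V_T\le V$, where $1\ll V\ll T$, and one new vertex per round. WZS stands for Wan, Zhang and Song (2023).

| Set | Losses | Algorithms | Upper bound | Lower bound |
|---|---|---|---|---|
| any polytope | strongly convex | line search | $O(\sqrt{TV})$, WZS | $\Omega(\sqrt{TV})$, Thm. 1 |
| any polytope | strongly convex | any step sizes | $O(T^{1/3}V^{2/3})$, Thm. 3 | $\Omega(T^{1/3}V^{2/3})$, Thm. 2 |
| any polytope | convex | deterministic step sizes | $O(\sqrt{TV})$, WZS | $\Omega(\sqrt{TV})$, Thm. 4 |
| one planar non-polytope | strongly convex | deterministic step sizes | $O(\sqrt{TV})$, WZS | $\tilde\Omega(\sqrt{TV})$, Thm. 4 |
| simplex with $2T$ vertices, diameter $D$ | convex | deterministic vertices and weights | $(1+o(1))D\sqrt{\alpha TV}$, Thm. 5 | $(1-o(1))D\sqrt{\alpha TV}$, Thm. 5 |

## 2 Related Work

We recall the known bounds on dynamic regret and then the offline results closest to ours.

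### 2.1 Dynamic Regret

Dynamic regret goes back to Zinkevich (2003), and the budget $V_T$ to Besbes et al. (2015), whose lower bounds use noisy feedback. With a constant number of projections per round, smooth strongly convex losses admit $O(V_T+1)$ regret (Zhao and Zhang, 2021). Kalhan et al. (2021) and Zhou et al. (2023) analyze (1) with a constant step size. The bounds of Wan et al. (2023) improve on theirs for smooth losses, and are the best we know of for OFW.

### 2.2 Frank-Wolfe in Offline Optimization

Canon and Cullum (1968) and Wolfe (1970) show that FW with line search zigzags at a rate close to $1/t$ when the minimizer lies inside a proper face of a polytope. Our Theorems 1 and 2 borrow their observation that a step of size $\sigma$ shrinks the distance to a supporting hyperplane by at most the factor $1-\sigma$.

Predetermined step sizes can give the rate $O(1/t^2)$ in that setting. Bach (2021) proves this asymptotically. Wirth et al. (2023) prove it under strict complementarity, with constants that depend on the position of the minimizer. Methods with other kinds of steps converge linearly (Lacoste-Julien and Jaggi, 2015; Garber and Hazan, 2016).

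Jaggi (2013) and Lan (2013) prove lower bounds from the sparsity of iterates in a large simplex, an idea we reuse in Theorem 5. Halbey et al. (2026) and Grimmer and Liu (2026) give lower bounds over strongly convex sets.

### 2.3 Discussions

The recent $\Omega(T^{3/4})$ bounds for projection-free online learning (Weibel et al., 2026; Sinha, 2026) concern static regret over a worst-case set, with no budget on $V_T$. Offline results do not settle our questions either. Restarting a $1/t$ lower bound $V$ times gives only $V\log(T/V)$. The $O(1/t^2)$ upper bounds do not apply, since a drifting minimizer can pass from face to face and violate strict complementarity.

Our Lemma 3 is related in spirit to the perceptron cycling theorem (Block and Levin, 1970), which also exploits a finite set of update directions. Its proof uses the error bound of Hoffman (1952).

## 3 Main Results

We begin with the two lower bounds over polytopes, then give the matching algorithm, and finally show where the improvement stops.

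### 3.1 Revisiting Line Search over Polytopes

Norms are Euclidean, and $D$ is the diameter of $\mathcal K$. By passing to its affine hull, we assume that $\mathcal K$ has nonempty interior. Write $F(y)=\arg\min_{x\in\mathcal K}\langle y,x\rangle$. As usual, linear optimization returns an extreme point of $F(y)$.

**Assumption 1.** Every loss belongs to $\mathcal F(\alpha,\beta)$, the class of $\beta$-strongly convex functions on $\mathcal K$ with $\alpha$-Lipschitz gradient. The case $\beta=0$ means convexity.

**Assumption 2.** Every loss satisfies $|f_t|\le M/2$ on $\mathcal K$.

In all our lower bounds, $M$ is bounded independently of $T$ and $V_T$. An *FW update* is any move $z'=(1-\sigma)z+\sigma v$ with $\sigma\in[0,1]$ and $v$ an extreme point of $\mathcal K$, however $v$ is chosen. The hard instance lives near a point given by the following lemma.

**Lemma 1.** *Let $\mathcal K$ be a polytope with $d\ge2$. There are $p\in\mathcal K$, a unit vector $n$ and $\rho\in(0,1]$ such that*

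1. *$\langle n,x-p\rangle\ge0$ for all $x\in\mathcal K$, and $p+\rho n\in\mathcal K$;*
2. *every convex combination of at most $d-1$ vertices is at distance at least $\rho$ from $p$.*

Translate $\mathcal K$ so that $p=0$. For $0<\epsilon\le\rho$, define

$$\ell_0(x)=\tfrac12\|x\|^2,\qquad \ell_1(x)=\tfrac12\|x\|^2+\tfrac12\max\{2\epsilon-\langle n,x\rangle,0\}^2 .$$

Both functions lie in $\mathcal F(2,1)$. Their gradients vanish at $0$ and $\epsilon n$ respectively, and $0\le\ell_1-\ell_0\le2\epsilon^2$ on $\mathcal K$.

The *$(\epsilon,N)$-sequence* repeats a *cycle* consisting of $N$ rounds of $\ell_1$ followed by $N$ rounds of $\ell_0$. It switches at most $T/N$ times, so

$$V_T\le 2\epsilon^2T/N. \tag{3}$$

The minimizer moves by only $\epsilon$, but following it requires step sizes that add up to a constant.

**Lemma 2.** *Suppose that consecutive decisions are linked by moves $z'=(1-\sigma)z+\sigma w$ with $\sigma\in[0,1]$ and $w\in\mathcal K$. In each complete cycle of the $(\epsilon,N)$-sequence, one of the following holds.*

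* *(A) The regret of the cycle is at least $N\epsilon^2/32$.*
* *(B) There is a round $s$ in the first half with $\|x_s-\epsilon n\|\le\epsilon/4$, and a round $s'$ in the second half, such that the step sizes of the moves from $x_s$ to $x_{s'}$ sum to at least $2/3$.*

We first consider rules whose updates in round $t$ satisfy

$$f_t(z)-f_t(z')\ge\gamma\|z'-z\|^2. \tag{4}$$

On $\mathcal F(2,1)$, rule (2) satisfies (4) with $\gamma=1$. Exact minimization along the segment satisfies it with $\gamma=1/2$.

**Theorem 1.** *Let $\mathcal K$ be a polytope with $d\ge2$. Let $\gamma\in(0,1]$, $m\ge1$, $T\ge16$ and $1\le V\le T/m$. There is a loss sequence in $\mathcal F(2,1)$ with $V_T\le V$ such that every run with at most $m$ FW updates per round, all satisfying (4), has*

$$R_T\ge2^{-14}\gamma\rho^2\sqrt{TV/m}.$$

**Remark.** The general bound of Wan et al. (2023) is thus tight for their algorithm on every such polytope, even for losses with condition number two. Theorem 5 shows that the dependence on $m$ is also tight.

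### 3.2 A Lower Bound for Arbitrary Step Sizes

Larger steps approach the facet sooner, but they also throw the decision further sideways. This tradeoff limits every algorithm built from FW updates.

**Theorem 2.** *Let $\mathcal K$ be a polytope with $d\ge2$, and let $T\ge8$ and $1\le V\le T$. There is a loss sequence in $\mathcal F(2,1)$ with $V_T\le V$ such that every run with at most $d-1$ FW updates per round has*

$$R_T\ge2^{-15}\rho^2\,T^{1/3}V^{2/3}.$$

**Remark.** One loss sequence defeats all runs, so neither randomization nor knowledge of future losses helps.

The number $d-1$ cannot be increased in this statement. Extend the ray from $x_t$ through $x_t^*$ to a facet and apply Carathéodory's theorem. Then $d$ suitably chosen FW updates give $x_{t+1}=x_t^*$, and this run has regret at most $M+V_T$.

Theorem 1, and Theorem 2 with one update per round, also hold for any set with a boundary point that is not a limit of extreme points (Appendix A). Examples are the nuclear-norm balls of matrices of order at least two and the spectrahedra $\{X\succeq0:\operatorname{tr}X=1\}$ of order at least three.

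### 3.3 Online Frank-Wolfe with Drift-Based Step Sizes

The usual analysis of an FW step gives

$$f(x')\le(1-\sigma)f(x)+\sigma f(u)+\alpha\sigma^2D^2/2\qquad\text{for all }u\in\mathcal K.$$

The last term accumulates over $1/\sigma$ steps and costs $O(\sigma)$ regret per round. Over a polytope, we can remove it by changing $f$ once by $O(\sigma^2)$. Let $\kappa=\alpha/\beta$.

**Lemma 3.** *For every polytope $\mathcal K$ there is $H\ge1$ with the following property. Let $f\in\mathcal F(\alpha,\beta)$ with $\beta>0$, let $\xi>0$, and put $A=(7H\kappa)^{2d}/\beta$. There is a convex function $\Phi$ with $f\le\Phi\le f+A\xi^2$ on $\mathcal K$ such that*

$$\Phi(x')\le(1-\sigma)\Phi(x)+\sigma\Phi(u) \tag{5}$$

*whenever $x,u\in\mathcal K$, $\sigma\in[0,1]$, $v\in F(g)$, $x'=(1-\sigma)x+\sigma v$ and $\|g-\nabla f(x')\|\le\xi$.*

The lemma makes no reference to the minimizer of $f$. It also tolerates errors in the gradient, so one potential serves for as long as the observed gradients stay close to those of a reference loss. Algorithm 1 replaces the reference when this fails, and sets the step size from the drift it has recorded.

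> **Algorithm 1: OFW with drift-based step sizes**
>
> 1. Choose $x_1\in\mathcal K$. Set $W=1$ and $\sigma=T^{-1/3}$.
> 2. For $t=1,\dots,T$:
>    * Play $x_t$ and observe $f_t$. If $t=1$, set $\phi=f_1$.
>    * If $\|\nabla f_t(x_t)-\nabla\phi(x_t)\|>\sigma$, set, in this order,
>      $$W\leftarrow W+|f_t(x_t)-\phi(x_t)|+\sigma^2,\qquad \sigma\leftarrow\min\{1,(W/T)^{1/3}\},\qquad\phi\leftarrow f_t.$$
>    * Perform update (1) with $\sigma_t=\sigma$.

**Theorem 3.** *Let $\mathcal K$ be a polytope. Under Assumptions 1 and 2 with $\beta>0$, Algorithm 1 satisfies*

$$R_T\le C\,T^{1/3}(V_T+1)^{2/3},$$

*where $C$ depends only on $\mathcal K,\alpha,\beta$ and $M$.*

**Remark.** Theorem 3 matches Theorem 2. Together with Theorem 1, it shows that line search loses a factor of order $(T/V_T)^{1/6}$. For bounded variation, the regret drops from $\sqrt T$ to $T^{1/3}$.

Algorithm 1 stores one earlier loss. In each round it uses one linear optimization, two gradients and at most two function values. It does not need $V_T$, $\alpha$ or $\beta$. Our bound on $C$ is exponential in $d$, so the theorem describes a fixed polytope as $T/V_T$ grows.

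### 3.4 Where Line Search Cannot Be Improved

Theorem 3 needs both strong convexity and a polytope. The next result covers all deterministic step-size rules, and even allows earlier vertices to be reweighted freely.

**Theorem 4.** *Consider a deterministic algorithm with $x_{t+1}\in\operatorname{conv}\{x_1,v_1,\dots,v_t\}$, where each $v_s$ is an extreme point of $F(\nabla f_s(x_s))$. Let $0<V\le T$.*

* *(a) If $\mathcal K$ is a polytope with $d\ge2$, some sequence in $\mathcal F(3,0)$ with $V_T\le V$ forces $R_T\ge c\sqrt{TV}-V$.*
* *(b) There is one compact convex set $\mathcal K\subset\mathbb R^2$, independent of the algorithm, $T$ and $V$, on which some sequence in $\mathcal F(3,1)$ with $V_T\le V$ forces $R_T\ge c\sqrt{TV}/\log^2(2T/V)-V$.*

*In both parts, $c>0$ depends only on $\mathcal K$.*

Finally, we let the dimension grow with $T$.

**Theorem 5.** *Let $m\ge1$.*

*(a) On any compact convex set, under Assumptions 1 and 2, performing update (1) with rule (2) $m$ times per round gives*

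$$R_T\le D\sqrt{\alpha T(M+V_T)/m}+2(M+V_T)+\alpha D^2/4.$$

*(b) Let $\mathcal K$ be the probability simplex with $(m+1)T$ vertices. Consider a deterministic player that starts at a vertex, selects at most $m$ further vertices after each round, and plays in the convex hull of the vertices it has so far. For $0\le\beta<\alpha$ and $0<V\le T$, some sequence in $\mathcal F(\alpha,\beta)$ with $V_T\le V$ forces*

$$R_T\ge D\sqrt{(\alpha-\beta)TV/m}-\alpha D^2/4.$$

**Remark.** If $\beta=0$, $V\to\infty$ and $mV/T\to0$, both bounds equal $(1+o(1))D\sqrt{\alpha TV/m}$. For $m=1$, the coefficient of $\sqrt{T(M+V_T)}$ in Wan et al. (2023) is at least $D\sqrt{2\alpha}$. It can therefore be lowered to $D\sqrt\alpha$ and no further. With $\beta>0$, part (b) shows that $C$ in Theorem 3 must depend on the polytope.

## 4 Theoretical Analysis

This section proves Lemmas 2 and 3 and Theorems 1–3. The remaining proofs are in the appendix.

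### 4.1 Proof of Lemma 2

Strong convexity gives

$$f_t(x_t)-f_t(x_t^*)\ge\tfrac12\|x_t-x_t^*\|^2. \tag{6}$$

If $\|x_t-x_t^*\|>\epsilon/4$ throughout one half of the cycle, then (A) holds.

Otherwise, there are rounds $s$ and $s'$ in the two halves with $\|x_s-\epsilon n\|\le\epsilon/4$ and $\|x_{s'}\|\le\epsilon/4$. Hence $\langle n,x_s\rangle\ge3\epsilon/4$ and $\langle n,x_{s'}\rangle\le\epsilon/4$. Since $\langle n,w\rangle\ge0$ on $\mathcal K$, every move satisfies $\langle n,z'\rangle\ge(1-\sigma)\langle n,z\rangle$. Over the moves from $x_s$ to $x_{s'}$, we therefore have

$$1-\sum\sigma\le\prod(1-\sigma)\le\tfrac13,$$

which is (B). ∎

If $2N\le T$, there are at least $T/(4N)$ complete cycles. No round has negative regret, so in that case

$$\text{(A) in every complete cycle}\quad\Longrightarrow\quad R_T\ge T\epsilon^2/128. \tag{7}$$

### 4.2 Proof of Theorem 1

Use the $(\epsilon,N)$-sequence with

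$$N=\left\lceil\sqrt{T/(mV)}\right\rceil,\qquad\epsilon^2=\frac{\gamma\rho^2}{64Nm}.$$

Then $N\le2\sqrt{T/(mV)}$, $2N\le T$ and $\epsilon\le\rho/8$. By (3), $V_T\le T/(mN^2)\le V$.

Suppose that (B) holds in some cycle. From $x_s$ to $x_{s'}$, follow the value of the current loss at the current point. By smoothness, it starts at

$$\ell_1(x_s)\le\ell_1(\epsilon n)+\epsilon^2/16\le2\epsilon^2.$$

Each update lowers it by at least $\gamma\|z'-z\|^2$, and the switch from $\ell_1$ to $\ell_0$ does not raise it. At a point $z$ it is at least $\frac12\|z\|^2$. Thus all intermediate points satisfy $\|z\|\le2\epsilon\le\rho/2$, and

$$\gamma\sum\|z'-z\|^2\le2\epsilon^2.$$

Every vertex has norm at least $\rho$ by Lemma 1, so $\|z'-z\|=\sigma\|v-z\|\ge\sigma\rho/2$. There are at most $2Nm$ updates, and the Cauchy–Schwarz inequality gives

$$\Big(\sum\sigma\Big)^2\le2Nm\cdot\frac{8\epsilon^2}{\gamma\rho^2}=\frac14 .$$

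This contradicts (B). Hence (A) holds in every complete cycle, and (7) yields

$$R_T\ge\frac{\gamma\rho^2T}{2^{13}Nm}\ge2^{-14}\gamma\rho^2\sqrt{TV/m}.\qquad∎$$

### 4.3 Proof of Theorem 2

Take $N=\lceil(T/V)^{1/3}\rceil$ and $\epsilon=\rho/(6N)$. Then $N\le2(T/V)^{1/3}$ and $2N\le T$, and (3) gives $V_T\le T/N^3\le V$.

The updates of round $t$ compose to one move $x_{t+1}=(1-\bar\sigma_t)x_t+\bar\sigma_tw_t$, where $w_t$ is a convex combination of at most $d-1$ vertices. By Lemma 1,

$$\rho\bar\sigma_t\le\|\bar\sigma_tw_t\|\le\|x_{t+1}\|+\|x_t\|.$$

Apply Lemma 2 to these moves, and consider a cycle $I$ in which (B) holds. Summing the last inequality over $s\le t<s'$ gives $\sum_{t\in I}\|x_t\|\ge\rho/3=2N\epsilon$. Since $\sum_{t\in I}\|x_t^*\|=N\epsilon$, we get

$$\sum_{t\in I}\|x_t-x_t^*\|\ge N\epsilon.$$

By (6) and the Cauchy–Schwarz inequality, the regret of the cycle is at least $(N\epsilon)^2/(4N)=N\epsilon^2/4$. So (A) holds in every complete cycle, and (7) gives

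$$R_T\ge\frac{\rho^2T}{128\cdot36N^2}\ge2^{-15}\rho^2T^{1/3}V^{2/3}.\qquad∎$$

### 4.4 Proof of Lemma 3

The potential is a maximum of affine minorants of $f$. Each is raised by a bonus that grows with the dimension of the face exposed by its slope.

**Step 1: merging two faces.** We claim that there is $H\ge1$, depending only on $\mathcal K$, such that for all $g,y\in\mathbb R^d$ some $y'$ satisfies

$$F(g)\cup F(y)\subseteq F(y'),\qquad\|y'-g\|\le H\|y-g\|. \tag{8}$$

Hoffman's theorem states that the distance from a point to the solution set of a finite feasible system of linear inequalities is at most a constant times the point's largest violation. The constant depends only on the system.

Let $S$ be the set of vertices in $F(g)\cup F(y)$, and consider the system

$$\langle y',v-u\rangle\le0\qquad\text{for all }v\in S\text{ and all vertices }u.$$

It is solved by $0$, and every solution satisfies the inclusion in (8). The point $g$ satisfies the inequalities with $v\in F(g)$. For $v\in F(y)$, we have

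$$\langle g,v-u\rangle\le\langle g-y,v-u\rangle\le D\|y-g\|.$$

There are finitely many possible sets $S$, so Hoffman's theorem proves the claim.

**Step 2: the potential.** For $z\in\mathcal K$ and $y\in\mathbb R^d$, define

$$L_{z,y}(x)=f(z)+\langle y,x-z\rangle-\tfrac1\beta\|y-\nabla f(z)\|^2 .$$

Put $a=\|x-z\|$ and $b=\|y-\nabla f(z)\|$. We apply strong convexity, then $ab\le\frac{3\beta}8a^2+\frac2{3\beta}b^2$, and then the Cauchy–Schwarz inequality:

$$f(x)-L_{z,y}(x)\ge\frac\beta2a^2-ab+\frac{b^2}\beta\ge\frac\beta8a^2+\frac{b^2}{3\beta}\ge\frac{(\alpha a+b)^2}{8\alpha^2/\beta+3\beta}.$$

Since $\|y-\nabla f(x)\|\le\alpha a+b$ and $\kappa\ge1$, it follows that

$$L_{z,y}(x)\le f(x)-\frac{\|y-\nabla f(x)\|^2}{11\kappa^2\beta}. \tag{9}$$

Let $\xi_k=(7H\kappa)^k\xi$ and $k(y)=\dim F(y)\in\{0,\dots,d\}$. Define

$$\Phi(x)=\max_{z\in\mathcal K,\ y\in\mathbb R^d}\Big\{L_{z,y}(x)+\xi_{k(y)}^2/\beta\Big\}.$$

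Because $\mathcal K$ is a polytope, $F(y')\subseteq F(y)$ for all $y'$ near $y$, so $k(\cdot)$ is upper semicontinuous. By (9), the search can be restricted to a compact set of pairs $(z,y)$. The maximum is therefore attained.

As a maximum of affine functions, $\Phi$ is convex. The pair $(x,\nabla f(x))$ shows that $\Phi\ge f$, and (9) shows that $\Phi\le f+\xi_d^2/\beta=f+A\xi^2$.

**Step 3: the maximizing slope exposes $v$.** Let $x,u,\sigma,g,v,x'$ be as in the lemma. Let $(z,y)$ attain the maximum at $x'$, and put $k=k(y)$. From $\Phi(x')\ge f(x')$ and (9), we obtain

$$\|y-\nabla f(x')\|\le4\kappa\xi_k,\qquad\Phi(x')\le f(x')+\xi_k^2/\beta. \tag{10}$$

Suppose that $v\notin F(y)$, and take $y'$ from (8). The face $F(y')$ strictly contains the face $F(y)$, so $k(y')\ge k+1$. Moreover,

$$\|y'-\nabla f(x')\|\le\xi+H(4\kappa\xi_k+\xi)\le6H\kappa\xi_k.$$

The pair $(x',y')$ now gives

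$$\Phi(x')\ge f(x')+\frac{\xi_{k+1}^2-36H^2\kappa^2\xi_k^2}\beta=f(x')+\frac{13H^2\kappa^2\xi_k^2}\beta,$$

contradicting (10). Hence $v\in F(y)$.

**Step 4: conclusion.** The vector $y$ is a subgradient of $\Phi$ at $x'$. Therefore

$$(1-\sigma)\Phi(x)+\sigma\Phi(u)\ge\Phi(x')+\langle y,(1-\sigma)x+\sigma u-x'\rangle=\Phi(x')+\sigma\langle y,u-v\rangle\ge\Phi(x').\qquad∎$$

### 4.5 Proof of Theorem 3

We need two comparisons between a loss and its reference. Let $r>0$ be the radius of a ball contained in $\mathcal K$, and put $C_1=4(r+\alpha D^2)/r^2$.

**Lemma 4.** *Let $f,\phi\in\mathcal F(\alpha,\beta)$ with $\beta>0$, let $x\in\mathcal K$, and put $e=\nabla f(x)-\nabla\phi(x)$. Then*

* *(a) $f(x)-\min_{\mathcal K}f\le2\kappa\big(\phi(x)-\min_{\mathcal K}\phi\big)+\|e\|^2/\beta$;*
* *(b) $\min\{\|e\|^2,1\}\le C_1\max_{\mathcal K}|f-\phi|$.*

**Blocks.** Let $1=t_1<\dots<t_J$ be the rounds in which the reference is set, and let $t_{J+1}=T+1$. Block $j$ is $I_j=\{t_j,\dots,t_{j+1}-1\}$. Write $\phi_j=f_{t_j}$, $W_j$ and $\eta_j$ for the reference, the counter and the step size in force during its updates. For $j<J$,

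$$W_{j+1}-W_j=|\phi_{j+1}(x_{t_{j+1}})-\phi_j(x_{t_{j+1}})|+\eta_j^2. \tag{11}$$

Define also $\bar W=W_{J+1}=W_J+\eta_J^2$.

A new block starts only when the two gradients differ by more than $\eta_j$, and $\eta_j\le1$. By Lemma 4(b), the increment (11) is thus at most $(1+C_1)\max_{\mathcal K}|\phi_{j+1}-\phi_j|$. Summing gives

$$\bar W\le2+(1+C_1)V_T. \tag{12}$$

**Regret within a block.** For $t\in I_j$, we have $\|\nabla f_t(x_t)-\nabla\phi_j(x_t)\|\le\eta_j$ and $\|x_{t+1}-x_t\|\le D\eta_j$. Hence

$$\|\nabla f_t(x_t)-\nabla\phi_j(x_{t+1})\|\le(1+\alpha D)\eta_j .$$

Let $\Phi_j$ be the potential of Lemma 3 for $\phi_j$ with $\xi=(1+\alpha D)\eta_j$. With $B=\max\{1,A(1+\alpha D)^2\}$, it satisfies $\phi_j\le\Phi_j\le\phi_j+B\eta_j^2$. Applying (5) with $g=\nabla f_t(x_t)$ and with $u$ the minimizer of $\phi_j$, we get

$$\phi_j(x_t)-\min_{\mathcal K}\phi_j\le\frac{\Phi_j(x_t)-\Phi_j(x_{t+1})}{\eta_j}+B\eta_j^2. \tag{13}$$

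Put $a_j=\phi_j(x_{t_j})+M/2$ for $j\le J$, and $a_{J+1}=\phi_J(x_{T+1})+M/2$. These numbers lie in $[0,M]$. By (11) and the definition of $W_{J+1}$,

$$\Phi_j(x_{t_j})-\Phi_j(x_{t_{j+1}})\le\phi_j(x_{t_j})-\phi_j(x_{t_{j+1}})+B\eta_j^2\le a_j-a_{j+1}+B(W_{j+1}-W_j).$$

Summing (13) over all rounds and applying Lemma 4(a) gives

$$R_T\le2\kappa\sum_{j=1}^J\frac{a_j-a_{j+1}}{\eta_j}+2\kappa B\sum_{j=1}^J\frac{W_{j+1}-W_j}{\eta_j}+\Big(2\kappa B+\frac1\beta\Big)\sum_{j=1}^J|I_j|\eta_j^2. \tag{14}$$

**The three sums.** The step sizes are nondecreasing. Summation by parts therefore bounds the first sum by $a_1/\eta_1\le MT^{1/3}$.

For the second sum, let $\mu=M+2$. Each increment of $W$ is at most $M+1$, so $W_{j+1}\le\mu W_j$ and $W_{j+1}\le\mu T$. It follows that

$$\eta_j=\min\{1,(W_j/T)^{1/3}\}\ge\big(W_{j+1}/(\mu T)\big)^{1/3}.$$

The second sum is then at most $(\mu T)^{1/3}\int_0^{\bar W}w^{-1/3}\,dw=\frac32(\mu T)^{1/3}\bar W^{2/3}$.

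The third sum is at most $T(\bar W/T)^{2/3}=T^{1/3}\bar W^{2/3}$.

Substituting these bounds and (12) into (14) completes the proof. ∎

## 5 Conclusion and Future Work

For smooth strongly convex losses over any fixed polytope of dimension at least two, the worst-case dynamic regret of OFW has order $\sqrt{TV_T}$ with line search and order $T^{1/3}V_T^{2/3}$ with the best step-size rule. For deterministic rules, the gain disappears if the losses are merely convex or the dimension is large. It shrinks to at most a polylogarithmic factor on a suitable planar set.

Theorem 2 concerns FW updates, and does not limit methods that take away steps or otherwise reweight stored vertices.

Three questions remain open. The first is whether the exponential dependence on $d$ in Theorem 3 is necessary. The second is whether randomized step sizes can evade Theorem 4 when the losses are fixed in advance. The third is the best exponent of $T$ over spectrahedra and nuclear-norm balls, which for bounded variation we can only place in $[1/3,1/2]$.

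## References

* F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*, 2021.
* O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. *Oper. Res.*, 2015.
* H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS*, 1970.
* M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm. *SIAM J. Control*, 1968.
* D. Garber and E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM J. Optim.*, 2016.
* B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
* J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.
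* E. Hazan and S. Kale. Projection-free online learning. *ICML*, 2012.
* A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
* M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
* H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.*, 1901.
* D. S. Kalhan et al. Dynamic online learning via Frank-Wolfe algorithm. *IEEE Trans. Signal Process.*, 2021.
* S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. *NeurIPS*, 2015.
* G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
* M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
* Y. Wan, L. Zhang and M. Song. Improved dynamic regret for online Frank-Wolfe. *COLT*, 2023.
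* J. Weibel, P. Gaillard, W. Koolen and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
* E. Wirth, T. Kerdreux and S. Pokutta. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. *AISTATS*, 2023.
* P. Wolfe. Convergence theory in nonlinear programming. In *Integer and Nonlinear Programming*, 1970.
* P. Zhao and L. Zhang. Improved analysis for dynamic regret of strongly convex and smooth functions. *L4DC*, 2021.
* H. Zhou, Z. Xu and V. Tzoumas. Efficient online learning with memory via Frank-Wolfe optimization. arXiv:2301.00497, 2023.
* M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proof of Lemma 1

The convex hulls of at most $d-1$ vertices form finitely many compact sets of dimension at most $d-2$. They cannot cover the relative interior of a facet. Take $p$ in that relative interior and outside all of them, and let $n$ be the inward unit normal of the facet. Both properties hold for small $\rho$. ∎

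For the extension stated after Theorem 2, let $p$ be a boundary point of $\mathcal K$ that is not a limit of extreme points. Property 2 then holds for single extreme points, which is all that Theorem 1 and the one-update case of Theorem 2 use.

For property 1, let $Q$ be the interior of the cone generated by $\mathcal K-p$, and let $Q^*$ be its dual cone. If they were disjoint, some $w\ne0$ would have nonnegative inner products with $Q$ and nonpositive ones with $Q^*$. Then $w\in Q^*$ and $\langle w,w\rangle\le0$, which is impossible. Since $0\notin Q$, we can take a unit vector $n\in Q\cap Q^*$.

## Appendix B. Proof of Lemma 4

(a) Let $x+w$ minimize $f$ over $\mathcal K$. By strong convexity and $\|e\|\|w\|\le\frac\beta4\|w\|^2+\|e\|^2/\beta$,

$$f(x)-\min_{\mathcal K}f\le-\langle\nabla\phi(x),w\rangle-\tfrac\beta4\|w\|^2+\|e\|^2/\beta.$$

With $\theta=1/(2\kappa)$, smoothness gives

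$$\phi(x)-\min_{\mathcal K}\phi\ge\phi(x)-\phi(x+\theta w)\ge\theta\Big(-\langle\nabla\phi(x),w\rangle-\tfrac\beta4\|w\|^2\Big).$$

Combining the two inequalities proves (a).

(b) Assume $e\neq0$. The inscribed ball has a diameter parallel to $e$, and one of its endpoints $u$ satisfies $|\langle e,u-x\rangle|\ge r\|e\|$. For $\theta\in[0,1]$, the first-order Taylor remainders of $f$ and $\phi$ from $x$ to $x+\theta(u-x)$ both lie in $[0,\alpha\theta^2D^2/2]$. Comparing $f-\phi$ at these two points gives

$$2\max_{\mathcal K}|f-\phi|\ge\theta r\|e\|-\alpha\theta^2D^2/2.$$

Take $s=\min\{\|e\|,1\}$ and $\theta=rs/(r+\alpha D^2)$. Since $\alpha\theta D^2\le rs$, the right side is at least $\theta rs/2=2s^2/C_1$. ∎

## Appendix C. Proof of Theorem 4

In both parts, a small ripple in the loss prevents linear optimization from ever returning a certain extreme point $p$.

Let $\tau=\frac13\sqrt{V/T}$. Given $p$, a vector $w$, a unit vector $e$ and $\beta\in\{0,1\}$, put $a(x)=\langle e,x-p\rangle$ and

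$$\psi_0(x)=\langle w,x-p\rangle+\tfrac\beta2\|x-p\|^2+\tfrac12a(x)^2,\qquad\psi_1(x)=\psi_0(x)+9\tau^2\sin\frac{a(x)}{3\tau}.$$

The Hessians have the form $\beta I+q\,ee^\top$ with $q\in[0,2]$, so both functions lie in $\mathcal F(3,\beta)$.

Set $f_t=\psi_0$ if $(1+\beta)|a(x_t)|\ge\tau$, and $f_t=\psi_1$ otherwise. Since the algorithm is deterministic, including its tie-breaking, this defines a fixed sequence. It has $V_T\le9\tau^2T=V$. As $3\cos(1/3)-1>1$, in both cases

$$|\langle e,\nabla f_t(x_t)-w\rangle|\ge\tau. \tag{15}$$

Suppose that $\langle w,x-p\rangle\ge\zeta$ holds for $x=x_1$ and for every $x=v_t$. It then holds for every $x_t$. Since $f_t(p)=0$ and $f_t(x_t)\ge\zeta-9\tau^2$, we obtain

$$R_T\ge T\zeta-V. \tag{16}$$

**(a)** For each vertex $p$, fix a unit vector $w_p$ with $F(w_p)=\{p\}$. Let $e_p$ be the normalized difference of the unit directions of two edges at $p$. It has a positive inner product with one direction and a negative one with the other. There are finitely many vertices, so some $c_0>0$ satisfies the following for every $p$:

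* $\langle w_p,x-p\rangle\ge c_0\|x-p\|$ at all vertices $x$, and hence on $\mathcal K$ by convexity;
* $\langle e_p,x-p\rangle$ takes a value at least $c_0$ and a value at most $-c_0$ on $\mathcal K$.

Let $p$ be a vertex farthest from $x_1$, so that $\|x_1-p\|\ge D/2$. Take $\beta=0$, $e=e_p$ and $w=c_0\tau w_p/(2D)$. By (15), $\nabla f_t(x_t)=w+se$ with $|s|\ge\tau$. Some $x\in\mathcal K$ therefore has

$$\langle\nabla f_t(x_t),x-p\rangle\le c_0\tau/2-c_0\tau<0,$$

so $v_t\ne p$. The distances from $p$ to $x_1$ and to the other vertices are bounded below in terms of $\mathcal K$. Thus (16) applies with $\zeta=3c\tau$ for some $c>0$ depending only on $\mathcal K$, which proves (a).

**(b)** Let $\varphi$ be the continuous function on $[0,1]$ with $\varphi(0)=0$ and slope $2^{-i}$ on $[\frac1{i+1},\frac1i]$ for each $i\ge1$. It is convex. Define

$$\mathcal K=\{(s,b):0\le s\le1,\ \varphi(s)\le b\le1\}.$$

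Every extreme point has first coordinate $0$ or $1/i$ for some $i$.

Let $k$ be the least integer with $2^{-k}\le\tau/6$. Then $5\le k=O(\log(2T/V))$. Put $\delta=\frac1{2k(k+1)}$, and choose $j\in\{k,k+1\}$ so that the first coordinate of $x_1$ is at distance at least $\delta$ from $1/j$. With $\theta=2^{-j}\in[\tau/24,\tau/6]$, take

$$p=(1/j,\varphi(1/j)),\qquad w=(-3\theta/2,\,1),\qquad e=(1,0),\qquad\beta=1.$$

The edges at $p$ have slopes $\theta$ and $2\theta$. This has two consequences:

* $\langle w,x-p\rangle\ge\frac\theta2|s-1/j|$ for every $x=(s,b)\in\mathcal K$;
* if $p\in F(y)$, then $\theta y_2\le-y_1\le2\theta y_2$, and so $|y_1|\le2\theta|y_2|$.

For $y=\nabla f_t(x_t)$ we have $|y_2|\le2$, while (15) gives $|y_1|\ge\tau-3\theta/2>4\theta$. Hence $v_t\ne p$. Every other extreme point has first coordinate at distance at least $\frac1{j(j+1)}\ge\delta$ from $1/j$. Thus (16) applies with $\zeta=\theta\delta/2\ge\tau/(96k(k+1))$, which proves (b). ∎

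## Appendix D. Proof of Theorem 5

**(a)** By Jung's theorem, a set of diameter $D$ lies in a ball of radius $D/\sqrt2$. Let $o$ be the center of such a ball containing $\mathcal K$. For an update $z'=z+\sigma(v-z)$ in round $t$, put

$$s=z'-z,\qquad G=\langle\nabla f_t(z),z-v\rangle,\qquad\Delta=f_t(z)-f_t(z').$$

Convexity gives $G\ge f_t(z)-f_t(x_t^*)$. Rule (2) gives $\sigma G\ge\alpha\|s\|^2$, so by smoothness

$$\Delta\ge\sigma G-\tfrac\alpha2\|s\|^2\ge\tfrac\alpha2\|s\|^2.$$

If $\sigma<1$, then $G=\alpha\langle s,v-z\rangle$. If $\sigma=1$, then $s=v-z$ and $G\le\Delta+\frac\alpha2\|s\|^2$. In both cases,

$$\begin{aligned}G&\le\Delta+\alpha\langle s,v-z\rangle-\tfrac\alpha2\|s\|^2\\&=\Delta+\alpha\langle s,v-o\rangle+\tfrac\alpha2\big(\|z-o\|^2-\|z'-o\|^2\big)\\&\le\Delta+D\sqrt{\alpha\Delta}+\tfrac\alpha2\big(\|z-o\|^2-\|z'-o\|^2\big).\end{aligned}$$

Over all $mT$ updates, $\sum\Delta=\sum_t\big(f_t(x_t)-f_t(x_{t+1})\big)\le M+V_T$. Telescoping and the Cauchy–Schwarz inequality give

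$$\sum G\le M+V_T+D\sqrt{\alpha mT(M+V_T)}+\alpha D^2/4.$$

The loss does not increase within a round, so each update of round $t$ satisfies

$$f_t(x_t)-f_t(x_t^*)\le G+f_t(x_t)-f_t(x_{t+1}).$$

Averaging over the $m$ updates and summing over $t$ yields $R_T\le M+V_T+\frac1m\sum G$, which proves (a).

**(b)** Here $D=\sqrt2$. Let $\nu=\alpha-\beta$ and $\lambda=\sqrt{2\nu V/(mT)}$. Define $\chi(s)=\lambda s-\nu s^2/2$ for $s\le\lambda/\nu$, and $\chi(s)=\lambda^2/(2\nu)$ for larger $s$. Let $S_t$ index the vertices that the player has before round $t$, and set

$$f_t(x)=\tfrac\alpha2\|x\|^2+\sum_{i\in S_t}\chi(x^{(i)}),$$

where $x^{(i)}$ is the $i$-th coordinate of $x$. As the player is deterministic, this defines a fixed sequence.

The derivative $\chi'$ is continuous with slopes $-\nu$ and $0$, so $f_t\in\mathcal F(\alpha,\beta)$. For $s\ge0$ we have $0\le\chi(s)\le\min\{\lambda s,V/(mT)\}$. Hence $0\le f_t\le\alpha/2+\lambda$. Also $V_T\le V$, because $S_t$ gains at most $m$ indices per round.

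The decision $x_t$ is supported on $S_t$, and $\frac\alpha2s^2+\chi(s)\ge\lambda s$. Therefore $f_t(x_t)\ge\lambda$. On the other hand, $|S_t|\le mT$, so at least $T$ indices lie outside $S_t$. The uniform distribution on $T$ of them has loss $\alpha/(2T)$. We conclude that

$$R_T\ge\lambda T-\alpha/2=D\sqrt{(\alpha-\beta)TV/m}-\alpha D^2/4.\qquad∎$$
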